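\documentclass[DIV=12]{scrartcl}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theoremA}{Theorem A}
\newtheorem*{theoremB}{Theorem B}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\G}{\mathcal G}
\newcommand{\OO}{\mathcal O}
\newcommand{\Ex}{\mathcal E}
\newcommand{\F}{\mathrm F}
\newcommand{\ee}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{Im}
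\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}

\title{Convergence rates for regularized transport plans on many points: the smoothed case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the total variation distance between the entropic and the exact optimal plan for problems on $N$ points with weights of order $1/N$, after a small random perturbation of the data. The bounds hold with any fixed probability less than one, for $N$ large. Their constants are polynomial in $\log N$ and in the inverse size of the perturbation, and involve no optimality gap. For unbalanced transport with a regular penalty, such as the Kullback--Leibler or the quadratic one, and any non-negative cost matrix bounded by a multiple of the penalty strength, it is enough to perturb the costs. The rate is then $\varepsilon$ up to a logarithm, and this order is optimal for the Kullback--Leibler penalty. For balanced transport with an arbitrary cost matrix, perturbing both costs and weights gives the rate $\sqrt\varepsilon$ up to a logarithm. Both rates come from error bounds valid for every near-optimal plan.
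\end{abstract}

\tableofcontents

\section*{Notations}

\begin{itemize}
\item $\X,\Y$ are finite sets, $V=\X\sqcup\Y$, $N=\abs V$ and $L=\log N$. We view $E=\X\times\Y$ as the edge set of a complete bipartite graph, and write $e\ni v$ when $v$ is an endpoint of $e$.
\item $A:\R^E\to\R^V$ is the marginal map $(A\gamma)_v=\sum_{e\ni v}\gamma_e$. Its adjoint is $(A^*\xi)_{x,y}=\xi_x+\xi_y$.
\item A forest is a set $T\subseteq E$ without cycles. Isolated vertices count among its components. $\OO_T$ is the set of $\gamma\in\R_+^E$ with support exactly $T$, endowed with the Lebesgue measure of $\R^T$. The vector $h_T$ equals $h$ on $T$ and $0$ elsewhere.
\item $\succeq$ and $\succ$ compare vectors entry by entry.
\item Constants, including those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on the number $\Lambda$ and the function $\phi$ of Section~\ref{sec:setting}. We always assume $N\geq N_0$, where $N_0$ is such a constant.
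\end{itemize}

\section{Introduction}

Let $q=(\mu,\nu)$ be a pair of positive measures on $\X$ and $\Y$, and let $c\in\R^E$ be a cost matrix. Large transport problems are commonly solved through the entropic approximation
\begin{equation}\label{pb}
\boxed{\ \min_{\gamma\succeq0}\ \langle c,\gamma\rangle+\F(A\gamma)+\varepsilon\Ent(\gamma)\ },\qquad
\Ent(\gamma)=\sum_{e\in E}\gamma_e(\log\gamma_e-1),
\end{equation}
to which Sinkhorn's algorithm applies \cite{Cut13,CPSV18b}. In balanced transport, $\F$ is the convex indicator of $\{q\}$. In unbalanced transport \cite{CPSV18a,KMV16,LMS18}, it is a Csisz\'ar divergence of strength $\tau>0$,
\begin{equation}\label{penalty}
\F(p)=\tau\sum_{v\in V}q_v\,\phi(p_v/q_v).
\end{equation}
The running time grows with $1/\varepsilon$. One therefore wants to know how large $\varepsilon$ may be if the solution $\gamma(\varepsilon)$ is to stay close to the solution $\bar\gamma$ for $\varepsilon=0$.

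For the optimal \emph{value}, the answer hardly depends on the number of points. The error is $O(\varepsilon\log N)$ per unit of mass, which is the basis of the near-linear time bounds of \cite{AWR17,PLH20}. The known results on the \emph{plan} are of another kind. Cominetti and San Mart\'in \cite{CS94} proved exponential convergence for a fixed linear program. Weed \cite{Wee18} made this explicit, with a bound that starts once $\varepsilon$ is below the gap between the best and the second best vertex. He showed that such a restriction is needed in the worst case, and asked why much larger values of $\varepsilon$ work in practice. For a fixed unbalanced problem, Nenna, Pegon and Tocquec \cite{NPT25} give the rate $\sqrt\varepsilon$ for the plan and observe faster convergence numerically. Their argument goes through the smallest positive slack of the dual constraints, which is again a gap.

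No rate can hold for all costs. Take $\X=\Y$ of size $n$, uniform weights and $c_{x,y}=\theta\mathbf 1_{x\neq y}$. Then $\bar\gamma$ is diagonal, while $\gamma(\theta)$ has a fraction at most $\ee/n$ of its mass on the diagonal, however small $\theta$ is. We therefore follow the smoothed analysis of Spielman and Teng \cite{ST04}, and add independent noise of size $\sigma$ to the entries of a given matrix $c^0$. Isolation arguments \cite{MVV87,BV06} only guarantee a gap that is inverse polynomial in $N$, so gap-based bounds still ask for $\varepsilon\leq\sigma/\mathrm{poly}(N)$. We prove that the plan converges much earlier, at values of $\varepsilon$ that depend on $N$ only through $\log N$.

\begin{theoremA}[Simplified statement of Theorem~\ref{thm:uot}]
Consider the unbalanced problem with the Kullback--Leibler or the quadratic penalty, two sets of comparable sizes, weights of order $1/N$, and any matrix $0\leq c^0\lesssim\tau$. Perturb the costs by independent logistic or Gumbel noise of size $\sigma\leq\tau/L$. For $\beta\geq1/N$, with probability at least $1-\beta$ and for all $\varepsilon\leq\sigma$,
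\[
\min\{1,\norm{\gamma(\varepsilon)-\bar\gamma}_1\}\leq\frac{\mathrm{poly}(\tau/\sigma,L)}{\beta}\ \frac\varepsilon\sigma\,\log\frac{N\sigma}\varepsilon .
\]
For the Kullback--Leibler penalty, the error is also at least of order $\varepsilon L/\tau$.
\end{theoremA}

\begin{theoremB}[Simplified statement of Theorem~\ref{thm:ot}]
Consider the balanced problem with weights of order $1/N$ and an arbitrary matrix $c^0$. Perturb the costs by the same noise, of any size $\sigma$, and the weights by Gaussian noise of size $s/N$ that keeps the two total masses equal, with $s\sqrt L$ small. For $\beta\geq1/N$, with probability at least $1-\beta$ and for all $\varepsilon\leq\sigma$,
\[
\norm{\gamma(\varepsilon)-\bar\gamma}_1\lesssim\frac{L}{s^3}\sqrt{\frac{\varepsilon}{\beta\sigma}\,\log\frac{N\sigma}\varepsilon}.
\]
\end{theoremB}

Gaussian noise on the costs is covered by Remark~\ref{rem:gauss}. We have not optimized the polynomial factors. Theorem~B does not cover unperturbed weights, and we do not claim that its exponent $1/2$ is optimal.

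Both theorems follow from error bounds in which the regularization plays no role. Up to factors of the same kind, a plan at distance $\delta\leq1$ from $\bar\gamma$ has excess cost at least $\sigma\delta^2$ in the first setting, and at least $\sigma\delta^3$ in the second. Closeness of near-optimal solutions was proved qualitatively by Aldous \cite{Ald01} for the assignment problem with i.i.d.\ costs. Aldous and Percus \cite{AP03} predicted quadratic and cubic growth for several random problems; see also \cite{CR24}. We are not aware of an earlier error bound for transport plans that allows a general matrix $c^0$ and loses only powers of $\log N$.

The support of $\bar\gamma$ is a forest, and the obstacle to an error bound is that mass can be pushed cheaply along its long paths. In the unbalanced case we show that there are no long paths: every component has diameter $\mathrm{poly}(\tau/\sigma,L)$ (Theorem~\ref{thm:diam}). The proof compares the probability of a forest with that of the forests obtained by cutting one of its edges. In the balanced case the support is a spanning tree. There we show that every long path has a bottleneck in each direction (Theorem~\ref{thm:bottleneck}).

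Several ingredients have a history. Conditioning a random linear program on its optimal basis goes back to Dyer, Frieze and McDiarmid \cite{DFM86}, and Mordant \cite{Mor26} uses an exact change of variables from costs to potentials in the assignment problem. The forest structure of unbalanced plans is used for computation in \cite{ACR26}. Lemma~\ref{lem:slack} adapts the threshold argument of \cite{MVV87,BV06}, and the slowly varying deformation \eqref{tent} is in the spirit of Mermin and Wagner \cite{MW66}.

\paragraph{Outline of the paper.}
Section~\ref{sec:smoothed} states the assumptions and the tools common to both problems. Section~\ref{sec:structure} studies the paths in the support of $\bar\gamma$. Section~\ref{sec:rates} deduces the error bounds and the convergence rates.

\section{Smoothed discrete optimal transport}\label{sec:smoothed}

\subsection{The setting}\label{sec:setting}

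The \emph{excess cost} of a plan $\gamma\succeq0$ is
\[
\Ex(\gamma)=\langle c,\gamma\rangle+\F(A\gamma)-\langle c,\bar\gamma\rangle-\F(A\bar\gamma).
\]
In both problems the cost is random, in the following way.
\begin{enumerate}
\item[(H$_0$)] $c=c^0+\sigma Z$, where $c^0\in\R^E$ and $\sigma>0$ are deterministic and the $Z_e$ are i.i.d. Their law is given by $\PP(Z_e>t)=\ee^{-H(t)}$ with $H(t)=\int_{-\infty}^t\lambda$, where $\lambda>0$ and both $\log\lambda$ and $(\log\lambda)'$ are $1$-Lipschitz. Moreover $\PP(\abs{Z_e}>20L)\leq N^{-6}$.
\end{enumerate}
The logistic law, $H(t)=\log(1+\ee^t)$, and the Gumbel law for minima, $H(t)=\ee^t$, satisfy (H$_0$). Let $\Phi=1-\ee^{-H}$ be the distribution function. From $\lambda(t-u)\geq\ee^{-u}\lambda(t)$ we obtain, for $u\geq0$,
\begin{equation}\label{hazard}
\abs{\lambda'}\leq\lambda\leq H,\qquad H(t+u)\leq\ee^uH(t),\qquad\Phi(t+u)\leq\ee^u\Phi(t).
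\end{equation}

Fix $\Lambda\geq2$. The \emph{unbalanced case} is \eqref{pb}--\eqref{penalty} under (H$_0$) and the next two assumptions.
\begin{enumerate}
\item[(H$_1$)] $\phi$ is continuous on $[0,\infty)$, $\phi'(t)\to+\infty$ as $t\to\infty$, and either
\begin{enumerate}[(a)]
\item $\phi$ is $\mathcal C^3$ with $\phi''>0$ on $(0,\infty)$, and $\phi'(0^+)=-\infty$; or
\item $\phi$ is $\mathcal C^3$ with $\phi''>0$ on $[0,\infty)$.
\end{enumerate}
\item[(H$_2$)] $\abs\X,\abs\Y\geq N/\Lambda$; $\Lambda^{-1}\leq Nq_v\leq\Lambda$ for all $v$; $\sigma L\leq\tau$; and $c^0\succeq0$. In case (a), also $c^0_e\leq\Lambda\tau$ for all $e$.
\end{enumerate}
The Kullback--Leibler penalty $\phi(t)=t\log t-t+1$ falls under (a), and the quadratic penalty $\phi(t)=\frac12(t-1)^2$ under (b).

The \emph{balanced case} is \eqref{pb} with the constraint $A\gamma=q$, under (H$_0$) and the following assumption. Note that $\ran A$ is the hyperplane of vectors with equal sums on $\X$ and on $\Y$.
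\begin{enumerate}
\item[(H$_3$)] $q=q^0+sg/N$, where $g$ is a standard Gaussian vector of $\ran A$ independent of $Z$, $0<s\leq1$, and $q^0\in\ran A$ is deterministic with $4s\sqrt L\leq Nq^0_v\leq\Lambda$ for all $v$.
\end{enumerate}

\begin{remark}[Gaussian costs]\label{rem:gauss}
Our results hold for Gaussian cost noise of standard deviation $5\sigma\sqrt L$, with an extra failure probability $N^{-6}$. Indeed, the hazard rate $\lambda_0$ of the standard Gaussian satisfies $0<(\log\lambda_0)'(t)\leq1+\max\{-t,0\}$ and $-1<(\log\lambda_0)''<0$. Replace $\log\lambda_0$ on $(-\infty,-4\sqrt L]$ by its tangent at $-4\sqrt L$. Both laws give this half-line a mass at most $N^{-8}$, and they have the same conditional law on its complement. They can thus be coupled to agree with probability $1-N^{-8}$. The modified variable, multiplied by $5\sqrt L$, satisfies (H$_0$).
\end{remark}

\paragraph{Unit scale.}
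Multiplying $q$ by $N$ multiplies $\bar\gamma$ by $N$, and the excess cost of $N\gamma$ in the new problem is $N\Ex(\gamma)$. We call this normalization, in which the weights are of order one, the \emph{unit scale}. It is in force from now until the end of Section~\ref{sec:structure}.

\subsection{Properties of the optimal plans}

Let $\chi_v=1$ on $\X$ and $\chi_v=-1$ on $\Y$. For $h\in\R^E$ and $S\subseteq V$, the edges inside $S$ cancel in the sum below, which gives
\begin{equation}\label{cut}
\sum_{v\in S}\chi_v(Ah)_v=\sum_{v\in S}\ \sum_{e\ni v,\ e\text{ leaves }S}\chi_vh_e .
\end{equation}
In particular, $A$ is injective on vectors supported in a given forest. In the unbalanced case we set $\xi_v(p)=-\tau\phi'(p/q_v)$, a strictly decreasing function of $p$.

\begin{proposition}\label{prop:basic}
Consider the unbalanced case, or the balanced case on the event $q\succ0$. Almost surely, the solution $\bar\gamma$ is unique, its support $\bar T$ is a forest, and there is $\bar\xi\in\R^V$ whose slack $\kappa=c-A^*\bar\xi$ satisfies
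\begin{equation}\label{kkt}
\kappa\succeq0,\qquad\kappa=0\text{ on }\bar T.
\end{equation}
In the unbalanced case, $\bar\xi_v=\xi_v(\bar p_v)$ with $\bar p=A\bar\gamma$, and these conditions characterize $\bar\gamma$. In the balanced case, $\bar T$ is a spanning tree, so it determines $\kappa$.
\end{proposition}

\begin{proof}
In the unbalanced case, a solution exists because $\phi$ is superlinear. Its marginals are unique by strict convexity, and positive in case (a) because $\phi'(0^+)=-\infty$. The gradient of the convex objective is $\kappa$, so \eqref{kkt} is the first-order condition. In the balanced case, \eqref{kkt} is linear programming duality.

Almost surely, no cycle has a zero alternating sum of costs, so $\{\kappa=0\}$ is a forest. All solutions are supported in this forest and have the same marginals, hence they coincide. In the balanced case, almost surely $\sum_{v\in S}\chi_vq_v\neq0$ for every non-empty $S\subsetneq V$. By \eqref{cut}, $\bar T$ is then connected.
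\end{proof}

\begin{lemma}[Few small slacks]\label{lem:slack}
Let $\beta\in[1/N,1]$ and $B=40L/\beta$. In both cases, outside an event of probability at most $\beta/2$ (and on $q\succ0$ in the balanced case),
\[
n(\eta):=\#\{e\notin\bar T:\kappa_e\leq\eta\}\leq BN\eta/\sigma\qquad\text{for all }\eta\in(0,\sigma].
\]
\end{lemma}

\begin{proof}
Condition on $q$, fix $e$, and add the constraint $\gamma_e=0$. If this is infeasible, then $e\in\bar T$ and $e$ is never counted. Otherwise the proof of Proposition~\ref{prop:basic} gives potentials $\xi^e$ for the constrained problem, and $\theta_e=(A^*\xi^e)_e$ is independent of $c_e$.

If $e\notin\bar T$, then $\bar\gamma$ solves the constrained problem and $\kappa_e=c_e-\theta_e$. In particular, $c_e<\theta_e$ implies $e\in\bar T$. By \eqref{hazard},
\[
\PP(e\notin\bar T,\ \kappa_e\leq\eta)\leq\PP(\theta_e\leq c_e\leq\theta_e+\eta)
\leq(\ee^{\eta/\sigma}-1)\,\PP(c_e<\theta_e)\leq\frac{2\eta}\sigma\,\PP(e\in\bar T).
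\]
As $\abs{\bar T}\leq N$, we get $\EE\,n(\eta)\leq2N\eta/\sigma$.

Let $k_*=\lceil3\log_2N\rceil$, so that $k_*+1\leq5L$. By Markov's inequality, with probability at least $1-\beta/2$ we have $n(2^{-k}\sigma)\leq20LN2^{-k}/\beta$ for all $0\leq k\leq k_*$. For $k=k_*$ this bound is less than $1$, so $n(2^{-k_*}\sigma)=0$. The claim follows because $n$ is non-decreasing.
\end{proof}

The next lemma bounds an integral over $\OO_T$ by integrals over its facets. Let $m\geq2$, and let $\pi=(e_1,\dots,e_{2m-1})$ be a path in a forest $T$. Define
\begin{equation}\label{tent}
h^\pi_{e_i}=(-1)^i\,\frac{\min\{i,2m-i\}}m,\qquad h^\pi=0\text{ outside }\pi.
\end{equation}
Then $\abs{(Ah^\pi)_v}=1/m$ at the $2m$ vertices of $\pi$, and $Ah^\pi$ vanishes elsewhere. The \emph{chord} through $\gamma\in\OO_T$ is the set of non-negative vectors of the form $\gamma+th^\pi$. The entries of $h^\pi$ at $e_m$ and $e_{m+1}$ have opposite signs and modulus at least $1/2$. Hence $\abs t\leq2\max\{\gamma_{e_m},\gamma_{e_{m+1}}\}$ on the chord.

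\begin{lemma}\label{lem:chord}
Let $G\subseteq\OO_T$ be a Borel set on which $\gamma_{e_m},\gamma_{e_{m+1}}\leq a$. Let $G'$ be a Borel set containing the chords through all points of $G$, and let $f>0$ be a Borel function on $G'$. Assume that for each $\gamma\in G$ there is a function $U$ such that, on the chord, $U(t)+Mt^2/2$ is convex and $\abs{\log f(\gamma+th^\pi)-U(t)}\leq M$. Then
\[
\int_Gf\leq2a\,\ee^{2M(1+a^2)}\sum_{e\in\pi}\ \int_{G'\cap\OO_{T\setminus e}}f .
\]
\end{lemma}

\begin{proof}
A convex function on a segment is maximal at an endpoint. So for $\gamma\in G$, one endpoint $\gamma'$ of the chord satisfies $f(\gamma)\leq\ee^{2M(1+a^2)}f(\gamma')$. This endpoint is $P_e\gamma:=\gamma-(\gamma_e/h^\pi_e)h^\pi$ for some $e\in\pi$ with $\gamma_e\leq2a$. Therefore
\[
f(\gamma)\leq\ee^{2M(1+a^2)}\sum_{e\in\pi}\mathbf 1\{0<\gamma_e\leq2a,\ P_e\gamma\in G',\ P_e\gamma\succeq0\}\,f(P_e\gamma).
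\]
The shear $\gamma\mapsto(P_e\gamma,\gamma_e)$ from $\R^T$ to $\R^{T\setminus e}\times\R$ preserves Lebesgue measure, and the boundary of $\OO_{T\setminus e}$ is negligible in $\R^{T\setminus e}$. Integrating gives the result.
\end{proof}

\section{Structure of the optimal plans}\label{sec:structure}

\subsection{Unbalanced plan}

In this subsection we assume (H$_0$)--(H$_2$) and write $\rho=\tau/\sigma$, so that $\rho\geq L$.

\begin{lemma}\label{lem:marginals}
There is a constant interval $I=[p_-,p_+]$, with $p_+\geq1$, $p_->0$ in case \textup{(a)} and $p_-=0$ in case \textup{(b)}, such that $\bar p\in I^V$ whenever $\norm Z_\infty\leq20L$.
\end{lemma}

\begin{proof}
Let $u_v=\phi'(\bar p_v/q_v)$. By \eqref{kkt}, $u_x+u_y\geq-c_{x,y}/\tau$, with equality on $\bar T$. In case (b), we have $u_v\geq\phi'(0)$ for all $v$ and $u_x+u_y\leq20$ on $\bar T$. This bounds $\bar p_v$ at every non-isolated vertex, and $\bar p_v=0$ at the others.

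In case (a), no vertex is isolated and $\norm c_\infty\leq M\tau$ with $M=\Lambda+20$. Comparing a vertex with any other through one of its neighbours in $\bar T$ shows that $u$ has oscillation at most $2M$ on $\X$ and on $\Y$. Hence $\abs{u_x+u_y}\leq3M$ for all $x,y$. On each of the two sides, the $q$-weighted average of $\bar p_v/q_v$ is of order $\norm{\bar\gamma}_1/N$. If this ratio were very large, or very small, some $\abs{u_x+u_y}$ would exceed $3M$. So it is of order one, and the oscillation bound gives $\abs{u_v}\lesssim1$.
\end{proof}

Let $I'=[p_-/2,2p_+]$. By (H$_1$) and (H$_2$),
\begin{equation}\label{xi}
-\xi_v'\asymp\tau\quad\text{and}\quad\abs{\xi_v''}\lesssim\tau\qquad\text{on }I'.
\end{equation}
For a plan $\gamma$ with marginals $p$ (positive in case (a)) and for $e=(x,y)$, define
\[
z_e(\gamma)=\frac{\xi_x(p_x)+\xi_y(p_y)-c^0_e}\sigma,\qquad
H_v(\gamma)=\sum_{e\ni v}H(z_e(\gamma)),\qquad
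w_v(\gamma)=\frac\sigma{\abs{\xi_v'(p_v)}}.
\]
By Proposition~\ref{prop:basic}, $\gamma$ is optimal if and only if $Z_e\geq z_e(\gamma)$ for all $e$, with equality on its support.

Given $D$, let $\G$ be the set of plans such that, for every $v$, we have $p_v\in I$, $H_v\leq D$, and $v$ has degree at most $D$ in the support. Let $\G'$ be the set of plans such that $p_v\in I'$ and $H_v\leq3D$ for every $v$. The next lemma says that only few edges at each vertex matter, although the graph is complete.

\begin{lemma}\label{lem:good}
There is $D\asymp\rho L$ such that $\PP(\bar\gamma\notin\G)\leq N^{-4}$.
\end{lemma}

\begin{proof}
Each $H(Z_e)$ is a standard exponential variable, and $\abs E\leq N^2/4$. Outside an event of probability $N^{-4}/2$, we therefore have $\norm Z_\infty\leq20L$ and $H(Z_e)\leq6L$ for all $e$. We work on this event, where $\bar p\in I^V$. By symmetry it suffices to treat a vertex $x\in\X$.

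Let $\gamma',p',\xi'$ be the optimal plan, marginals and potentials of the problem with $x$ removed. They are independent of the row $(Z_{x,y})_y$. Put $\Delta=\bar\xi-\xi'$ on $V\setminus\{x\}$, and consider an edge $(x',y)$ with $x'\neq x$. By \eqref{kkt}, $\Delta_{x'}+\Delta_y$ is non-negative if $\bar\gamma_{x',y}>0$ and non-positive if $\gamma'_{x',y}>0$. The same then holds for $\sgn\Delta_{x'}+\sgn\Delta_y$. Summing against $\bar\gamma-\gamma'$ over these edges gives
\[
0\leq\sum_{v\neq x}\sgn(\Delta_v)(\bar p_v-p'_v)-\sum_y\sgn(\Delta_y)\bar\gamma_{x,y}
\leq-\sum_{v\neq x}\abs{\bar p_v-p'_v}+p_+,
\]
where we used that each $\xi_v$ is strictly decreasing. By \eqref{xi}, $\abs{\Delta_y}>\sigma$ forces $\abs{\bar p_y-p'_y}\gtrsim1/\rho$. Hence $\Y_0=\{y:\abs{\Delta_y}>\sigma\}$ has at most $b$ elements, for a deterministic $b\asymp\rho$.

Set $a_y=(\xi'_y-c^0_{x,y})/\sigma$ and $\mathcal N(t)=\#\{y:Z_{x,y}<t+a_y\}$. Given the other rows, $\mathcal N(t)$ is a sum of independent Bernoulli variables with mean $M(t)=\sum_y\Phi(t+a_y)$. With $t_x=\bar\xi_x/\sigma$, we have
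\begin{equation}\label{close}
\abs{z_{x,y}(\bar\gamma)-t_x-a_y}\leq1\qquad\text{for }y\notin\Y_0.
\end{equation}
Since $Z_{x,y}\geq z_{x,y}(\bar\gamma)$, it follows that $\mathcal N(t_x-1)\leq b$.

Let $M_*=4b+48L\asymp\rho$. If $\abs\Y\leq M_*$, then $x$ has degree at most $M_*$ and $H_x\leq6LM_*$. Otherwise define $t_*$ by $M(t_*)=M_*$, so that $M(t_*+2)\leq\ee^2M_*$ by \eqref{hazard}. By Chernoff's bounds, outside an event of probability $2N^{-6}$,
\[
\mathcal N(t_*)>M_*/2>b\qquad\text{and}\qquad\mathcal N(t_*+2)\leq2\ee^2M_* .
\]
Then $t_x-1<t_*$, and \eqref{close} gives $z_{x,y}(\bar\gamma)<t_*+2+a_y$ for $y\notin\Y_0$. So the degree of $x$ is at most $b+\mathcal N(t_*+2)\lesssim\rho$. Moreover, for $y\notin\Y_0$,
\[
H(z_{x,y}(\bar\gamma))\leq\min\{6L,\,H(t_*+2+a_y)\}\leq12L\,\Phi(t_*+2+a_y).
\]
Thus $H_x\leq6Lb+12\ee^2LM_*\lesssim\rho L$. A union bound over the $N$ vertices ends the proof.
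\end{proof}

We fix this value of $D$ and turn to the exact law of $\bar\gamma$. Write $w(S)=\sum_{v\in S}w_v$.

\begin{proposition}\label{prop:law}
Let $T$ be a forest, without isolated vertices in case \textup{(a)}. On $\OO_T$, the law of $\bar\gamma$ has density
\begin{equation}\label{density}
f_T=J_T\ \prod_{e\in T}\lambda(z_e)\ \exp\Big(-\sum_{e\in E}H(z_e)\Big),\qquad
J_T=\frac{\prod_Sw(S)}{\prod_{v\in V}w_v},
\end{equation}
where $S$ runs over the components of $T$.
\end{proposition}

\begin{proof}
Let $A_T$ be the restriction of $A$ to $\R^T$. On the convex set $\OO_T$, the map $\gamma\mapsto-(z_e(\gamma))_{e\in T}$ is the gradient of $(\langle c^0,\gamma\rangle+\F(A\gamma))/\sigma$. The Hessian $A_T^*\diag(1/w)A_T$ is positive definite, so this map is a diffeomorphism onto its image. All maximal minors of the incidence matrix of a tree equal $\pm1$. The Cauchy--Binet formula, applied to each component, shows that the Hessian has determinant $J_T$.

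A plan $\gamma\in\OO_T$ is optimal exactly when $Z_e=z_e(\gamma)$ on $T$ and $Z_e\geq z_e(\gamma)$ outside $T$. Each $Z_e$ has density $\lambda\ee^{-H}$ and survival function $\ee^{-H}$. Changing variables from $(Z_e)_{e\in T}$ to $\gamma$ gives \eqref{density}.
\end{proof}

Removing an edge $e$ from a forest $T$ splits one component into two parts $S^+$ and $S^-$. We write $n_T(e)=\min\{\abs{S^+},\abs{S^-}\}$. The factor $1/n_T(e)$ in the next estimate is what makes long paths unlikely.

\begin{proposition}\label{prop:split}
Let $m=\lceil D\rho^2\rceil$. For every forest $T$ and every path $\pi\subseteq T$ with $2m-1$ edges,
\[
\PP(\bar T=T,\ \bar\gamma\in\G)\lesssim\rho\sum_{e\in\pi}\frac1{n_T(e)}\ \EE\big[\lambda(z_e(\bar\gamma))\,;\ \bar T=T\setminus e,\ \bar\gamma\in\G'\big].
\]
\end{proposition}

\begin{proof}
We may assume that $G=\G\cap\OO_T$ is not empty. We apply Lemma~\ref{lem:chord} with $G'=\G'$, $a=p_+$, and $f=f_T$, which formula \eqref{density} defines on all of $\G'$.

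Let $\gamma\in G$. Along its chord only the marginals at the $2m$ vertices of $\pi$ change, each by at most $2p_+/m$, so they stay in $I'$. Only the $z_e$ with $e$ incident to $\pi$ vary. By \eqref{xi}, their derivatives in $t$ satisfy
\[
\abs{\dot z_e}\lesssim\rho/m,\qquad\abs{\ddot z_e}\lesssim\rho/m^2.
\]
In particular $z_e$ changes by at most $1$, so the chord lies in $\G'$ by \eqref{hazard}. Each of the $2m$ numbers $\log w_v$ changes by $O(1/m)$, hence $\log J_T$ changes by $O(1)$. The remaining part of $\log f_T$ is $U_0=\sum_{e\in T}\log\lambda(z_e)-\sum_{e\in E}H(z_e)$. It is $\mathcal C^{1,1}$ in $t$, and by (H$_0$) and \eqref{hazard},
\[
\abs{\ddot U_0}\lesssim\frac{\rho^2}{m^2}\sum_{v\text{ on }\pi}(\deg_Tv+H_v)\lesssim\frac{D\rho^2}m\leq1 .
\]
Lemma~\ref{lem:chord} thus applies with $U=U_0+\log J_T(\gamma)$ and $M\lesssim1$, and gives
\[
\PP(\bar T=T,\ \bar\gamma\in\G)\lesssim\sum_{e\in\pi}\int_{\G'\cap\OO_{T\setminus e}}f_T .
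\]
On $\G'$ we have $w_v\asymp1/\rho$. Comparing \eqref{density} for $T$ and for $T\setminus e$ at the same point,
\[
f_T=\Big(\frac1{w(S^+)}+\frac1{w(S^-)}\Big)\lambda(z_e)\,f_{T\setminus e}\lesssim\frac\rho{n_T(e)}\,\lambda(z_e)\,f_{T\setminus e}.
\]
We conclude by Proposition~\ref{prop:law} for $T\setminus e$. In case (a), if this forest has an isolated vertex, then $\G'\cap\OO_{T\setminus e}$ is empty and the term vanishes.
\end{proof}

\begin{theorem}\label{thm:diam}
Assume \textup{(H$_0$)--(H$_2$)}. With probability at least $1-3N^{-3}$, we have $\bar p\in I^V$ and every component of $\bar T$ has diameter $\lesssim(\tau/\sigma)^5L^3$.
\end{theorem}

\begin{proof}
A \emph{centroid} of a tree $S$ is a vertex whose removal leaves parts of size at most $\abs S/2$. Every tree has one. Root each component of each forest $T$ at a centroid, chosen by a fixed rule, and let $r_T(v)$ be the distance from $v$ to its root. For $e\in T$, let $u$ be the endpoint closer to the root. We use two facts.
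\begin{enumerate}[(i)]
\item Exactly $n_T(e)$ vertices lie below $e$, since they make up at most half of the component.
\item $r_{T\setminus e}(u)\geq r_T(u)$. This is clear if $u$ is the root $o$ of its component $S$. Otherwise, let $S_u$ be the part of $S\setminus\{o\}$ containing $u$. The connected set $S\setminus S_u$ has at least $\abs S/2$ vertices, which is more than half of the component of $u$ in $T\setminus e$. So no vertex of $S_u$ is a centroid of that component, and the path from $u$ to its new root passes through $o$.
\end{enumerate}

Let $Q(k)=\EE[\#\{v:r_{\bar T}(v)\geq k\}\,;\ \bar\gamma\in\G]$, and let $j\geq1$ be an integer. If $r_T(v)\geq k+2mj$, the path from the root to $v$ contains $j$ edge-disjoint paths with $2m-1$ edges, all at depth at least $k$. Apply Proposition~\ref{prop:split} to each of them, and sum over $v$ and $T$. By (i), an edge $e\in T$ is used for at most $n_T(e)$ vertices $v$, which cancels the factor $1/n_T(e)$. By (ii), it has an endpoint of depth at least $k$ in $T\setminus e$. Since $T$ is determined by $T\setminus e$ and $e$, we obtain
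\[
j\,Q(k+2mj)\lesssim\rho\ \EE\Big[\sum_{u:\,r_{\bar T}(u)\geq k}\ \sum_{e\ni u}\lambda(z_e(\bar\gamma))\,;\ \bar\gamma\in\G'\Big]
\leq3\rho D\,\big(Q(k)+N^{-3}\big).
\]
The last step uses $\lambda\leq H$ and Lemma~\ref{lem:good}.

Choose $j\asymp\rho D$ large enough that $Q(k+2mj)\leq\frac12(Q(k)+N^{-3})$ for all $k\geq0$. As $Q(0)\leq N$, induction gives $Q(2mji)\leq2^{-i}N+N^{-3}$. For $i=\lceil4\log_2N\rceil$ this is at most $2N^{-3}$, and $2mji\asymp\rho^3D^2L\asymp\rho^5L^3$. The result follows from Markov's inequality and Lemma~\ref{lem:good}.
\end{proof}

\subsection{Balanced plan}

Pushing mass along a path $(e_1,\dots,e_\ell)$ lowers the plan on the even edges or on the odd edges, depending on the direction. We show that both classes contain an edge of small mass.

\begin{theorem}\label{thm:bottleneck}
Assume \textup{(H$_0$)} and \textup{(H$_3$)}. There is $\Gamma\asymp\sqrt L/s^3$, with $\Gamma\geq2\Lambda$, such that the following holds in the unit scale with probability at least $1-2N^{-3}$. We have $0<q_v\leq2\Lambda$ for all $v$, and every path $(e_1,\dots,e_\ell)$ of $\bar T$ with $\ell\geq2$ satisfies
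\[
\min_{i\text{ even}}\bar\gamma_{e_i}\leq\frac\Gamma\ell\qquad\text{and}\qquad\min_{i\text{ odd}}\bar\gamma_{e_i}\leq\frac\Gamma\ell .
\]
\end{theorem}

\begin{proof}
In the unit scale, $q=q^0+sg$ with $4s\sqrt L\leq q_v^0\leq\Lambda$. Each $g_v$ has variance at most $1$. So $\norm g_\infty<4\sqrt L$, and hence $0<q_v\leq2\Lambda$, outside an event of probability $2N^{-7}$.

Condition on $c$. Call a spanning tree $T$ \emph{dual feasible} if the vectors $\xi$ with $A^*\xi=c$ on $T$ satisfy $c\succeq A^*\xi$. For such a tree, the restriction $A_T:\R^T\to\ran A$ is an isomorphism, and $\{\bar T=T\}$ is the event $\Omega_T=\{A_T^{-1}q\succ0\}$. These events partition $\{q\succ0\}$ up to a null set. Given $\Omega_T$, the plan $\bar\gamma$ has on $\OO_T$ the density
\[
f(\gamma)=C_T\exp\Big(-\frac{\norm{A\gamma-q^0}_2^2}{2s^2}\Big),
\]
where $C_T$ is a normalizing factor. We use this formula on all of $\R^T$.

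Let $\bar g=\EE[g\mid\Omega_T]$. By Jensen's inequality, $\sum_T\PP(\Omega_T)\ee^{u\bar g_v}\leq\ee^{u^2/2}$ for all real $u$. Hence the trees with $\norm{\bar g}_\infty>4\sqrt L$ have total probability at most $2N^{-7}$. Fix any other dual feasible tree $T$, and note that $\EE[q_v\mid\Omega_T]\leq2\Lambda$. For $e=(x,y)\in T$, integrating $\partial_ef$ in the variable $\gamma_e$ gives
\begin{equation}\label{contact}
b_e:=\int_{\OO_{T\setminus e}}f=-\int_{\OO_T}\partial_ef=\frac{\bar g_x+\bar g_y}s .
\end{equation}

We first bound sums of the $b_e$ from below. Let $m=\lceil2/s^2\rceil$, and let $\pi\subseteq T$ be a path with $2m-1$ edges. Its $m$-th and $(m+1)$-th edges share a vertex. By Markov's inequality, the set $G\subseteq\OO_T$ where both carry mass at most $4\Lambda$ satisfies $\int_Gf\geq1/2$. Along a chord, the second derivative of $\log f$ is $-2/(ms^2)\geq-1$. Lemma~\ref{lem:chord} gives $\sum_{e\in\pi}b_e\gtrsim1$.

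Now let $(e_1,\dots,e_\ell)$ be a path of $T$ with $\ell\geq2m-1$. Dividing it into such subpaths gives the first estimate below. The second holds because the alternating sum of \eqref{contact} telescopes:
\[
\sum_{i=1}^\ell b_{e_i}\gtrsim\ell s^2,\qquad\abs[\Big]{\sum_{i=1}^\ell(-1)^ib_{e_i}}\leq\frac{8\sqrt L}s .
\]
Let $J$ be the set of even edges or the set of odd edges. There is thus $\ell_0\asymp\sqrt L/s^3$ such that $\sum_{e\in J}b_e\gtrsim\ell s^2$ whenever $\ell\geq\ell_0$.

For $t\geq0$, consider
\[
\Psi(t)=\PP\big(\min_{e\in J}\bar\gamma_e>t\ \big|\ \Omega_T\big)=\int_{\OO_T}f(\gamma+t\mathbf 1_J)\dd\gamma .
\]
Marginals of log-concave functions are log-concave \cite{Pre73}, so $\Psi$ is log-concave. We have $\Psi(0)=1$, and $\Psi'(0)=-\sum_{e\in J}b_e$ by \eqref{contact}. Therefore $\Psi(t)\leq\exp(-t\sum_{e\in J}b_e)$. For $\ell\geq\ell_0$, this shows that $\min_J\bar\gamma\lesssim L/(\ell s^2)$ outside an event of conditional probability $N^{-5}$. There are at most $N^2$ choices of the path and of $J$.

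Finally, $L/s^2\lesssim\sqrt L/s^3$ by (H$_3$). For $\ell<\ell_0$ we simply use $\bar\gamma_e\leq2\Lambda\leq2\Lambda\ell_0/\ell$. The total failure probability is at most $N^{-3}+4N^{-7}$.
\end{proof}

\section{Rates for the regularized problems}\label{sec:rates}

The statements of this section are in the original scale of Section~\ref{sec:setting}, where the weights are at most of order $1/N$. The entropy enters only through the following lemma.

\begin{lemma}\label{lem:entropy}
In both cases, if $\bar\gamma_e\leq1$ for all $e$ and $0<\varepsilon\leq\sigma$, then
\[
\Ex(\gamma(\varepsilon))\leq4\varepsilon\,\log\Big(\frac{N\sigma}\varepsilon\Big)\,\max\Big\{\norm{\gamma(\varepsilon)-\bar\gamma}_1,\ \frac\varepsilon\sigma\Big\}.
\]
\end{lemma}

\begin{proof}
By optimality, $\Ex(\gamma(\varepsilon))\leq\varepsilon(\Ent(\bar\gamma)-\Ent(\gamma(\varepsilon)))$. The function $u(\log u-1)$ is convex, vanishes at $0$ and decreases on $[0,1]$. So the edge $e$ contributes at most $d_e(1-\log d_e)$ to the difference of entropies, where $d_e=\max\{\gamma_e(\varepsilon)-\bar\gamma_e,0\}$. For every real $a$ we have $d(1-\log d)\leq ad+\ee^{-a}$. Taking $a=\log(N^2\sigma/\varepsilon)$ and summing over $e$ bounds the difference by $a\norm{\gamma(\varepsilon)-\bar\gamma}_1+\varepsilon/\sigma$. We conclude using $1\leq a\leq2\log(N\sigma/\varepsilon)$.
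\end{proof}

\subsection{Analysis of the unbalanced trajectory}

\begin{theorem}\label{thm:uot}
Assume \textup{(H$_0$)--(H$_2$)} and $N\geq N_0$. Let $\beta\in[1/N,1]$ and $K=(\tau/\sigma)^{10}L^7/\beta$. With probability at least $1-\beta$, the following hold.
\begin{enumerate}[(i)]
\item Every $\gamma\succeq0$ satisfies $\min\{\norm{\gamma-\bar\gamma}_1,\norm{\gamma-\bar\gamma}_1^2\}\lesssim K\,\Ex(\gamma)/\sigma$.
\item For every $\varepsilon\in(0,\sigma]$,
\[
\min\{1,\norm{\gamma(\varepsilon)-\bar\gamma}_1\}\lesssim K\,\frac\varepsilon\sigma\,\log\frac{N\sigma}\varepsilon .
\]
\item For the Kullback--Leibler penalty, $\norm{\gamma(\varepsilon)-\bar\gamma}_1\gtrsim\varepsilon L/\tau$ for every $\varepsilon\in(0,\sigma]$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work on the events of Lemma~\ref{lem:slack} and Theorem~\ref{thm:diam}. Let $R\asymp(\tau/\sigma)^5L^3$ bound the diameters of the components of $\bar T$.

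(i) Pass to the unit scale. Set $h=\gamma-\bar\gamma$, $p=A\gamma$, $\delta=\norm h_1/N$ and $t=\Ex(\gamma)/(\sigma N)$. We must prove $\min\{\delta,\delta^2\}\lesssim Kt$, and we may assume $t>0$. By \eqref{kkt},
\[
\Ex(\gamma)=\langle\kappa,\gamma\rangle+\sum_v\int_{\bar p_v}^{p_v}\big(\xi_v(\bar p_v)-\xi_v(u)\big)\dd u .
\]
By \eqref{xi} and the monotonicity of $\xi_v$, each integral is $\gtrsim\tau\min\{\abs{p_v-\bar p_v},\abs{p_v-\bar p_v}^2\}$. Since $\tau\geq\sigma$, the Cauchy--Schwarz inequality gives
\[
\norm{Ah}_1\lesssim N(\sqrt t+t).
\]

Next we bound the mass outside $\bar T$. Let $\eta=\sigma\min\{1,\sqrt t\}/\sqrt B$. The edges with $\kappa_e>\eta$ carry mass at most $\sigma Nt/\eta$. The other edges outside $\bar T$ meet at most $n(\eta)\leq N\sqrt{Bt}$ vertices of $\X$. Bounding their mass by the marginals of these vertices, we find that they carry at most $p_+N\sqrt{Bt}+\norm{Ah}_1$. Hence
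\[
\sum_{e\notin\bar T}\gamma_e\lesssim N\sqrt B(\sqrt t+t),\qquad
\norm{Ah_{\bar T}}_1\leq\norm{Ah}_1+2\sum_{e\notin\bar T}\gamma_e\lesssim N\sqrt B(\sqrt t+t).
\]

Root each component of $\bar T$. By \eqref{cut}, for $e\in\bar T$ the number $\abs{h_e}$ is at most the sum of $\abs{(Ah_{\bar T})_v}$ over the vertices $v$ below $e$. Each vertex lies below at most $R$ edges, so $\norm{h_{\bar T}}_1\leq R\norm{Ah_{\bar T}}_1$. Altogether $\delta\lesssim R\sqrt B(\sqrt t+t)$. This implies the claim, because $R^2B\asymp K$.

(ii) In the original scale $\bar\gamma_e\leq p_+/N\leq1$. Let $\delta=\norm{\gamma(\varepsilon)-\bar\gamma}_1$. There is nothing to prove if $\delta\leq\varepsilon/\sigma$. Otherwise, combine (i) with Lemma~\ref{lem:entropy} and divide by $\delta$.

(iii) Let $C_\varepsilon$ be the minimum in \eqref{pb}. The derivative of the objective along the ray through the minimizer vanishes. For the Kullback--Leibler penalty this gives
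\[
C_\varepsilon=\tau\norm q_1-(2\tau+\varepsilon)\norm{\gamma(\varepsilon)}_1,\qquad C_0=\tau\norm q_1-2\tau\norm{\bar\gamma}_1.
\]
The inequality $C_\varepsilon\leq C_0+\varepsilon\Ent(\bar\gamma)$ then reads
\[
(2\tau+\varepsilon)\big(\norm{\gamma(\varepsilon)}_1-\norm{\bar\gamma}_1\big)\geq\varepsilon\sum_e\bar\gamma_e\log\frac1{\bar\gamma_e}.
\]
The last sum is $\gtrsim L$, since $\norm{\bar\gamma}_1\gtrsim1$ and $\bar\gamma_e\leq p_+/N$.
\end{proof}

\subsection{Analysis of the balanced trajectory}

\begin{theorem}\label{thm:ot}
Assume \textup{(H$_0$)}, \textup{(H$_3$)} and $N\geq N_0$. Let $\beta\in[1/N,1]$ and $K'=L^2/(\beta s^6)$. With probability at least $1-\beta$, we have $q\succ0$ and the following hold.
\begin{enumerate}[(i)]
\item Every $\gamma\succeq0$ with $A\gamma=q$ satisfies $\norm{\gamma-\bar\gamma}_1^3\lesssim K'\,\Ex(\gamma)/\sigma$.
\item For every $\varepsilon\in(0,\sigma]$,
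\[
\norm{\gamma(\varepsilon)-\bar\gamma}_1\lesssim\sqrt{K'\,\frac\varepsilon\sigma\,\log\frac{N\sigma}\varepsilon}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We work on the events of Lemma~\ref{lem:slack} and Theorem~\ref{thm:bottleneck}. Statement (ii) follows from (i) and Lemma~\ref{lem:entropy}, as in the previous proof.

For (i), pass to the unit scale. Set $h=\gamma-\bar\gamma$, $\delta=\norm h_1/N$ and $t=\Ex(\gamma)/(\sigma N)$, and assume $t>0$. Here $Ah=0$ and $\Ex(\gamma)=\langle\kappa,\gamma\rangle$. Let $k\geq1$ be an integer, to be chosen, and let $\eta=\sigma/(Bk)$. Call an edge outside $\bar T$ \emph{cheap} if $\kappa_e\leq\eta$, and \emph{expensive} otherwise. There are at most $N/k$ cheap edges, and the expensive edges carry mass at most $NBkt$. In particular,
\begin{equation}\label{off}
\sum_{e\notin\bar T}\gamma_e\leq\frac{2\Lambda N}k+NBkt .
\end{equation}

We now cut $\bar T$ into small pieces. Root it, and repeatedly select a deepest vertex whose remaining subtree has more than $k$ vertices, then discard that subtree. This selects at most $N/k$ vertices, whose removal leaves components of size at most $k$. Add the endpoints of the cheap edges, and let $T_0$ be the smallest subtree containing all these vertices. Add also the vertices of degree at least $3$ in $T_0$, which are no more numerous than its leaves. The resulting set $W$, which may be empty, has three properties:
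\begin{itemize}
\item $\abs W\leq6N/k$;
\item $T_0$ is a union of at most $\abs W$ edge-disjoint paths that meet $W$ exactly at their ends;
\item each component $S$ of $\bar T\setminus W$ has at most $k$ vertices and at most two neighbours in $W$, so it meets at most $k+1$ edges of $\bar T$.
\end{itemize}
For such a component let $d(S)=\sum_{v\in S}\abs{(Ah_{\bar T})_v}$. Since $Ah=0$ and no cheap edge meets $S$, we have $\sum_Sd(S)\leq2NBkt$.

An edge $e\in\bar T\setminus T_0$ has one of its two sides contained in a component $S$. By \eqref{cut}, $\abs{h_e}\leq d(S)$.

Next consider one of the paths $(e_1,\dots,e_\ell)$ that form $T_0$. If $\ell=1$, then $\abs{h_{e_1}}\leq2\Lambda\leq\Gamma$. If $\ell\geq2$, its interior lies in a component $S$, and we put $a_i=(-1)^ih_{e_i}$. For $i<j$, the component of $\bar T\setminus\{e_i,e_j\}$ lying between these two edges is contained in $S$. Applying \eqref{cut} to it gives $\abs{a_i-a_j}\leq d(S)$. Now $h_e\geq-\bar\gamma_e$ for all $e$. Theorem~\ref{thm:bottleneck} therefore provides an even index with $a_i\geq-\Gamma/\ell$ and an odd index with $a_i\leq\Gamma/\ell$. It follows that
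\[
\abs{h_{e_i}}\leq\frac\Gamma\ell+d(S)\qquad\text{for all }i.
\]

Summing these bounds gives $\norm{h_{\bar T}}_1\leq\Gamma\abs W+(k+1)\sum_Sd(S)$. Together with \eqref{off}, this yields
\[
\delta\lesssim\frac\Gamma k+Btk^2 .
\]
If $Bt\leq\Gamma$, the choice $k=\lceil(\Gamma/(Bt))^{1/3}\rceil$ gives $\delta^3\lesssim\Gamma^2Bt$. If $Bt>\Gamma$, the same bound holds because $\delta\lesssim1$. We conclude by noting that $\Gamma^2B\asymp K'$.
\end{proof}

\begin{remark}
The error bounds apply to the output of any solver. For instance, let $\abs\X=\abs\Y$. Sinkhorn's algorithm followed by rounding returns a feasible plan of excess cost $\alpha$ in $N^2\,\mathrm{poly}(L,\norm c_\infty/\alpha)$ operations \cite{AWR17}. Take for $\alpha$ a small multiple of $\sigma\delta^3/K'$. On the event of Theorem~\ref{thm:ot}, the output is then within distance $\delta$ of the optimal plan itself, and it is computed in $N^2\,\mathrm{poly}(L,\norm c_\infty/\sigma,1/s,1/\beta,1/\delta)$ operations.
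\end{remark}

\end{document}
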